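\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\ood}{\mathrm{ood}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\NPpoly}{\mathsf{NP/poly}}

\title{Optimal Certification of OOD Generalization\\ via Gaussian Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that is robust to input perturbations generalizes to out-of-distribution (OOD) data in a Wasserstein ball. To use this guarantee, one has to establish the robustness. We determine how much radius must be given up to do so efficiently, when any certification method is allowed and the model may be replaced by any other. For every efficiently computable norm on $\bbR^d$, the answer is the least expected norm $\Lambda$ of a Gaussian vector whose covariance ellipsoid contains the unit ball. Gaussian smoothing loses a factor $O(\Lambda)$. For each $0<\eta<1/2$, we prove that a loss of $\Lambda d^{-\eta}$ is attainable if and only if $\NP\subseteq\Ppoly$. With certificates supplied by an all-powerful prover, it is attainable if and only if $\coNP\subseteq\NPpoly$. In particular, unless $\NP\subseteq\Ppoly$, there are tasks on the unit cube where a known polynomial-size ReLU network has zero OOD risk at Euclidean radius $\Omega(\sqrt d)$, yet no efficiently computable bound, for any model, beats guessing at radius $d^{\eta}$.
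\end{abstract}

\section{Introduction}
A deployed model seldom sees exactly the distribution it was trained on, so one wants a guarantee that covers nearby distributions too. \citet{yi} obtain such guarantees from input-robustness. They show that a model whose loss varies little on a ball around each training point generalizes throughout a Wasserstein ball of comparable radius, and they recommend adversarial training \citep{madry} and adversarial pre-training for finding such models. To turn their theorem into a number, one has to bound a supremum over a ball. An attack bounds it only from below. An upper bound needs a certificate.

Certified radii are usually smaller than the radii at which networks resist attacks. The NP-hardness of verifying a given network does not explain this, because the designer can choose a network that is easy to verify. Certified training, Lipschitz architectures and randomized smoothing all use that freedom. The relevant question is therefore about tasks. \emph{If a task has a small classifier that is robust at radius $R$, at what radius does it have a classifier that can be certified efficiently?}

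We answer this question for every efficiently computable norm. The answer is $R/\Lambda$, up to an arbitrarily small power of the dimension, where
\begin{equation}\label{eq:lambda}
\Lambda=\min\big\{\mE\|Tg\| : T \text{ invertible},\ |T^{-1}v|\le\|v\|\text{ for all }v\big\}.
\end{equation}
Here $\|\cdot\|$ measures the shift, $|\cdot|$ is the Euclidean norm, and $g$ is a standard Gaussian vector. The constant $\Lambda$ is about $\sqrt d$ for $\ell_2$ and $\ell_\infty$, and about $d$ for $\ell_1$.

Gaussian smoothing reaches radius $R/(40\Lambda)$ by a known argument (Theorem~\ref{thm:upper}). Our contribution is the matching lower bound (Theorems~\ref{thm:l2} and~\ref{thm:norm}). It restricts neither the model nor the verifier, apart from the size of the verifier as a circuit. It applies both to certificates for single inputs and to statistical bounds on the OOD risk. It assumes $\NP\not\subseteq\Ppoly$, and this assumption is also necessary (Corollary~\ref{cor:dichotomy}).

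The proof has two parts. The first builds a task with a small robust classifier that looks, to every efficient test, like a task whose two classes almost touch. This remains true for tests that contain the robust classifier. The second is geometric, and places a copy of this task in an arbitrary normed space at the scale given by $\Lambda$.

\paragraph{Notations.}
We write $|\cdot|_p$ for the $\ell_p$-norm and $\|\cdot\|_*$ for the dual of $\|\cdot\|$. Stored inputs have finite precision. After rescaling, they belong to the set $\Omega_d$ of integer points in $[-2^d,2^d]^d$. A \emph{data distribution} is a distribution on $\Omega_d\times\{\pm1\}$. Perturbations are arbitrary real vectors. A \emph{classifier} is any Borel function $\bbR^d\to\bbR$. A \emph{network} is a feed-forward ReLU network with rational weights. Its size is the bit length of its description, taken to be at least $d$. Circuits are Boolean with fan-in two, and their size counts inputs and gates.

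A sequence of norms, one for each $d$, is \emph{admissible} if $d^{-b}|v|\le\|v\|\le d^b|v|$ for a fixed integer $b\ge1$, and $\|v\|$ can be computed within $\epsilon$ in time polynomial in $\log(1/\epsilon)$ and the bit length of $v$. By John's theorem, every norm meets the first condition in suitable coordinates.

\section{Related Work}
\paragraph{OOD Generalization.}
\citet{sinha} certify Wasserstein robustness for smooth losses and small shifts, and \citet{kumar22} do so by randomizing the input. The bounds of \citet{yi} allow any model whose input-robustness is known. On the statistical side, VC classes are now known to be robustly learnable with sample complexity linear in their dimension \citep{montasser,hanneke}. We study the computation needed to confirm that a guarantee holds.

\paragraph{Certified Robustness.}
The main methods are complete verification \citep{katz}, convex relaxation \citep{wong}, Lipschitz networks \citep{anil} and randomized smoothing \citep{lecuyer,cohen}. Networks with spectral-norm constraints were recently shown to approximate all $1$-Lipschitz maps when their size is unrestricted \citep{goujon,murari}. Limits are known for particular methods, including layerwise relaxations \citep{salman} and smoothing \citep{blum,kumar20,yang}. Hardness is known for a prescribed network \citep{katz,weng,dewasurendra}, and \citet{gkvz} construct non-robust models that are indistinguishable from robust ones. These results leave open that another model with another verifier succeeds on the same task.

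\paragraph{Computational Barriers.}
The closest constructions are those of \citet{bubeck}, \citet{degwekar} and \citet{garg}. The first two give tasks whose robust classifiers are hard to learn or hard to evaluate. The third gives a classifier whose adversarial examples exist but are hard to find. We borrow from this line of work the device of storing a hard problem inside each example, protected by an error-correcting code. In our Euclidean task the robust classifier is small, public and perfectly robust, so there is nothing to learn, and only certification is hard. To our knowledge, no earlier result separates robustness from certifiability in this sense.

\section{Gaussian Smoothing Certifies OOD Generalization}\label{sec:upper}
We first define the two kinds of guarantee, and then show what smoothing achieves.

\subsection{Certifiers and Computable OOD Bounds}
A classifier $h$ is \emph{$r$-robust at $(x,y)$} if $yh(x+\delta)>0$ for all $\|\delta\|\le r$. Let $\acc_P(h,r)$ be the probability of this event under $P$. Fix $q\in[1,\infty]$, and define the OOD risk as
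\[
\ood_P(h,r)=\sup\Pr[\,yh(x+\delta)\le0\,].
\]
The supremum is over joint laws of $(x,y,\delta)$ such that $(x,y)\sim P$ and $\|\delta\|$ has $L_q$-norm at most $r$. This is the worst error in the label-preserving $q$-Wasserstein ball of radius $r$. Since $\delta$ may be a worst-case perturbation, and by Markov's inequality,
\begin{equation}\label{eq:sandwich}
1-\acc_P(h,r)\le\ood_P(h,r)\le1-\acc_P(h,R)+(r/R)^q\qquad(r\le R).
\end{equation}
The last term is read as zero for $q=\infty$. All our results hold for every $q$.

\begin{definition}\label{def:cert}
A possibly randomized circuit $V:\Omega_d\to\{+1,-1,\bot\}$ is an \emph{$(r,\theta)$-certifier} if there is a classifier $h$ with the following property. For every $x$, with probability at most $\theta$ does $V(x)$ output a label $y$ such that $h$ is not $r$-robust at $(x,y)$. The \emph{certified accuracy} of $V$ on $P$ is $\Pr[V(x)=y]$.
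\end{definition}

\begin{definition}\label{def:bound}
A possibly randomized circuit $U$, which maps a sample $S$ of $n$ examples to a binary number in $[0,1]$, is an \emph{$(r,\theta)$-valid OOD bound} if there is a learning rule $S\mapsto h_S$ such that, for every data distribution $P$,
\[
\Pr_{S\sim P^n}\big[\ood_P(h_S,r)>U(S)\big]\le\theta .
\]
\end{definition}

Neither $h$ nor the learning rule has to be efficient. A polynomial-size model with any sound verifier that runs in polynomial time, or is stopped after polynomial time, gives a polynomial-size certifier.

We also consider both notions \emph{with proofs}. The circuit then reads an extra string, chosen with unlimited computation after the input and the random bits are known. It counts as failing if some string produces a false claim, and as succeeding if some string produces the desired claim. This covers, for example, branch-and-bound with the best possible tree of polynomial size.

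\subsection{Robust Networks Are Certifiable at a Smaller Radius}
\begin{theorem}\label{thm:upper}
Fix an admissible norm. Let $f$ be a network of size $s$, let $1\le R\le2^d$, and put $r_0=R/(40\Lambda)$. There is a deterministic $(r_0,0)$-certifier $V$ of size $\poly(s)$ such that $V(x)=y$ whenever $f$ is $R$-robust at $(x,y)$. For $r\le r_0$, the quantity
\[
\frac1n\sum_{i=1}^n\mathbf 1\{V(x_i)\ne y_i\}+\sqrt{\frac{\log(1/\theta)}{2n}}+\Big(\frac r{r_0}\Big)^q,
\]
rounded up and capped at $1$, is an $(r,\theta)$-valid OOD bound.
\end{theorem}

The proof, in Appendix~\ref{app:upper}, is the smoothing argument of \citet{lecuyer} and \citet{cohen}, with an optimized covariance and fixed noise samples. The same overlap of noise distributions underlies the lattice protocol of \citet{gg}.

\begin{remark}\label{rem:lambda}
Every norm has $\sqrt d/2\le\Lambda\le d$. For the $\ell_p$-norm, $\Lambda$ equals $d^{\max\{1/2,1/p\}}$ up to a factor $O(\sqrt{\log d})$. See Appendix~\ref{app:upper}.
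\end{remark}

\section{No Efficient Method Improves on Gaussian Smoothing}\label{sec:lower}
All our lower bounds come from one kind of obstruction.

\begin{definition}
A data distribution $P'$ is an \emph{$(r,s)$-twin} of $P$ if
\begin{enumerate}
\item[(i)] $\acc_{P'}(h,r)\le1/2$ for every classifier $h$, and
\item[(ii)] every circuit $D$ of size at most $2s$ that reads i.i.d.\ examples satisfies
\[
\Pr\nolimits_P[D\text{ accepts}]\le\Pr\nolimits_{P'}[D\text{ accepts}]+1/s.
\]
\end{enumerate}
The twin is \emph{strong} if (ii) also holds for nondeterministic circuits.
\end{definition}

\begin{proposition}\label{pro:twin}
Suppose that $P$ has an $(r,s)$-twin, where $s$ exceeds an absolute constant. Then on $P$, every $(r,\theta)$-certifier of size $s$ has certified accuracy at most $1/2+\theta+1/s$. Moreover, every $(r,\theta)$-valid OOD bound of size $s$ is below $1/2$ with probability at most $\theta+1/s$. If the twin is strong, both statements hold with proofs.
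\end{proposition}

\subsection{Euclidean Robustness Can Be Impossible to Certify}
Let $\sH(k)$ be the least size of a circuit that accepts exactly those $k$-bit strings that do not encode a satisfiable CNF formula. Let $\sH_{\rm nd}(k)$ be the same quantity for nondeterministic circuits. Then $\sH$ is polynomially bounded if and only if $\NP\subseteq\Ppoly$, and $\sH_{\rm nd}$ is polynomially bounded if and only if $\coNP\subseteq\NPpoly$. Either inclusion would collapse the polynomial hierarchy.

\begin{theorem}\label{thm:l2}
Let the norm be Euclidean. There are a constant $c>0$ and an integer $C$ with the following property. Let $k,d,s$ be positive integers with $Ck^2\le d\le s$ and $s^C\le\sH(k)$. Then there are a network $f$ of size at most $d^C$, depending only on $k$ and $d$, and a distribution $P$ on $\{0,1\}^d\times\{\pm1\}$ such that
\begin{enumerate}
\item[(a)] $f(x+\delta)=y$ for all $(x,y)$ in the support of $P$ and all $|\delta|\le c\sqrt d$;
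\item[(b)] $P$ has a $(Ck,s)$-twin.
\end{enumerate}
If $s^C\le\sH_{\rm nd}(k)$, then $P$ can be chosen to have a strong twin.
\end{theorem}

Here is the idea. An example lists formulas $z_0,z_1,\dots,z_L$, followed by one slot for a satisfying assignment of each of $z_1,\dots,z_L$. A slot \emph{fails} if its content does not satisfy its formula. The network answers $+1$ when the failing slots include a small pattern that spells out a satisfying assignment of $z_0$. In a negative example $z_0$ is unsatisfiable, so no perturbation can create such a pattern. In a positive example the formulas on the pattern are unsatisfiable, so no perturbation can remove it. In the twin, all formulas are secretly satisfiable, and filling or emptying $k$ slots turns a typical example of one class into a typical example of the other.

The full proof is in Appendix~\ref{app:l2}. We draw three consequences.
\begin{enumerate}
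\item If $\NP\not\subseteq\Ppoly$, then for each $\eta>0$ we can take $Ck\le d^\eta$ and $s=d^{\omega(1)}$ for infinitely many $d$. Under the exponential hypothesis $\sH(k)\ge2^{\Omega(k/\log k)}$, we can take $k=O(\log s\log\log s)$ as long as $Ck^2\le d$. For polynomial $s$, Theorem~\ref{thm:upper} is then tight up to a factor $O(\log d\log\log d)$. Under the same hypothesis, certifying a fixed fraction of the true radius can need size $\exp(\Omega(\sqrt d/\log d))$.
\item The network $f$ is input-robust in the sense of \citet{yi}, with error parameter zero, at a constant fraction of the diameter of the cube. Exact adversarial training also succeeds. By a union bound, with probability $1-\theta$, every network of size at most $d^C$ that is $c\sqrt d$-robust on $n$ training examples has robust error $O((d^C+\log(1/\theta))/n)$. The OOD generalization is real, and it cannot be confirmed efficiently.
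\item The certifying circuit may depend on $P$ in any way. Hence no pre-training, with any amount of data or computation, removes the gap.
\end{enumerate}

The theorem also limits two common substitutes for verification.

\begin{corollary}\label{cor:lip}
Consider a sequence of instances of Theorem~\ref{thm:l2} with $s=d^{\omega(1)}$, and let $P'$ be the twin.
\begin{enumerate}
\item[(a)] Every polynomial-size network $f'$ whose true Lipschitz constant is at most $1$ satisfies $P(yf'(x)>Ck)\le1/2+d^{-\omega(1)}$.
\item[(b)] Under $P'$, every polynomial-size attack with budget $c\sqrt d$ makes $f$ err with probability $d^{-\omega(1)}$, although every classifier has OOD risk at least $1/2$ at radius $Ck$.
\end{enumerate}
\end{corollary}

The signed distance to the decision boundary of $f$ is $1$-Lipschitz and has margin $c\sqrt d$ on $P$. Thus the Lipschitz constraint costs nothing when size is ignored, as \citet{bethune} emphasize. Part~(a) shows that at polynomial size it can cost almost a factor $\sqrt d$, however it is enforced.

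\subsection{The Gaussian Constant Is the Threshold in Every Norm}
\begin{theorem}\label{thm:norm}
Fix an admissible norm and $0<\eta<1/2$. If $\NP\not\subseteq\Ppoly$, then for infinitely many $d$ there are a network $f$ of size $\poly(d)$, a positive integer $R\le\poly(d)$ and a data distribution $P$ such that
\[
\acc_P(f,R)\ge1-o(1)\qquad\text{and}\qquad P\text{ has a }\big(d^\eta R/\Lambda,\ d^{\omega(1)}\big)\text{-twin}.
\]
If $\coNP\not\subseteq\NPpoly$, the same holds with a strong twin. If one-way functions secure against polynomial-size circuits exist, the first statement holds for all large $d$, and $P$ can be sampled by a polynomial-size circuit.
\end{theorem}

The proof is in Appendix~\ref{app:norm}. It uses the optimality conditions of \eqref{eq:lambda} to find a cube with short edges in the normed space. Most vertices of this cube can be approximately recovered by convex programming after a perturbation that is almost $\Lambda$ times longer than an edge.

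We can now answer the question of the introduction. Call a loss $\lambda(d)$ \emph{attainable} if there is a constant $a$ such that the following holds for all large $d$. Whenever a network $f$ of size $s$ has $\acc_P(f,R)\ge0.99$ for an integer $1\le R\le2^d$, some $(R/\lambda(d),0.001)$-certifier of size $s^a$ has certified accuracy at least $0.51$ on $P$.

\begin{corollary}\label{cor:dichotomy}
For every admissible norm, the loss $40\Lambda$ is attainable. For every $0<\eta<1/2$, the following are equivalent:
\begin{enumerate}
\item[(a)] the loss $\Lambda d^{-\eta}$ is attainable;
\item[(b)] the loss $2$ is attainable;
\item[(c)] $\NP\subseteq\Ppoly$.
\end{enumerate}
For certifiers with proofs, the same equivalence holds with $\coNP\subseteq\NPpoly$ in (c).
\end{corollary}

\section{Conclusion}
Input-robustness implies OOD generalization, but an efficiently checkable version of this implication must shrink the radius by about $\Lambda$, unless $\NP\subseteq\Ppoly$. Gaussian smoothing with the best covariance is therefore optimal in the worst case, up to an arbitrarily small power of $d$, among all models and certification methods and in every admissible norm. Our distributions are artificial, and we make no claim about particular image or text benchmarks. The results show that a method that does better on such data must use some property beyond the existence of a small robust network.

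\appendix
\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}
The minimum in \eqref{eq:lambda} is attained, because both $T$ and $T^{-1}$ are bounded on the feasible part of any sublevel set.

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $T$ attain \eqref{eq:lambda}, put $\tau=R/(20\Lambda)$, and let $\xi$ be $\tau Tg$ rounded to the nearest point of $d^{-b-1}\mathbb Z^d$. Rounding moves a vector by at most $1/2\le R/2$ in the norm $\|\cdot\|$. Since $\mE\|\tau Tg\|=R/20$, Markov's inequality gives $\Pr[\|\xi\|>R]\le0.1$. Let
\[
\pi(x,y)=\Pr[yf(x+\xi)>0].
\]
If $f$ is $R$-robust at $(x,y)$, then $\pi(x,y)\ge0.9$.

Draw $N$ independent copies of $\xi$, where $N$ is a large constant multiple of $d^2$. We have $\log|\Omega_d|=O(d^2)$. By Hoeffding's inequality, with probability at least $3/4$ the empirical version $\hat\pi$ is within $0.05$ of $\pi$ on all of $\Omega_d\times\{\pm1\}$. By Markov's inequality, with probability at least $3/4$ all copies have norm at most $4NR$, and hence polynomial bit length. Fix copies with both properties. Let $V(x)=y$ if $\hat\pi(x,y)\ge0.8$, and $V(x)=\bot$ if neither label qualifies. This circuit has size $\poly(s)$, and outputs $y$ whenever $f$ is $R$-robust at $(x,y)$.

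Suppose that $V(x)=+1$ and $V(x')=-1$. Then $\pi(x,+1)\ge3/4$ and $\pi(x',+1)\le1/4$. Rounding commutes with integer translations, so the laws of $x+\tau Tg$ and $x'+\tau Tg$ have total variation distance at least $1/2$. This distance is at most
\[
\frac{|T^{-1}(x-x')|}{\tau\sqrt{2\pi}}\le\frac{\|x-x'\|}{\tau\sqrt{2\pi}}.
\]
Hence $\|x-x'\|>\tau=2r_0$. Let $h=+1$ on the union of the closed $r_0$-balls around $V^{-1}(+1)$, and $h=-1$ elsewhere. Then $h$ is $r_0$-robust at $(x,y)$ whenever $V(x)=y$, so $V$ is an $(r_0,0)$-certifier. The last claim follows from \eqref{eq:sandwich} and Hoeffding's inequality, with $h_S=h$. \qed

\subsection{Proof of Remark~\ref{rem:lambda}}
Every feasible $T$ has $\mE\|Tg\|\ge\mE|g|\ge\sqrt d/2$. John's theorem gives a $T$ with $|v|\le\|Tv\|\le\sqrt d|v|$, so $\Lambda\le d$. For $p\ge2$, the choice $T=d^{1/2-1/p}I$ gives $\Lambda\le\sqrt d\,\mE|g|_\infty=O(\sqrt{d\log d})$. For $p\le2$, the choice $T=I$ gives $\Lambda\le d^{1/p}$. Conversely, $\langle T^\top e_i,T^{-1}e_i\rangle=1$ and $|T^{-1}e_i|\le1$, so each coordinate of $Tg$ has variance at least $1$. Therefore $\mE|Tg|_p\ge d^{1/p-1}\mE|Tg|_1\ge d^{1/p}/2$. \qed

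\section{Proofs for Section~\ref{sec:lower}}
\subsection{Proof of Proposition~\ref{pro:twin}}
Property (ii) of a twin extends to randomized circuits by averaging over their random bits. Let $V$ be a certifier with associated classifier $h$. Under $P'$, the event $V(x)=y$ has probability at most $\acc_{P'}(h,r)+\theta\le1/2+\theta$. Next, every classifier has $\ood_{P'}(h,r)\ge1/2$ by \eqref{eq:sandwich}. So under $P'$ a valid bound satisfies $U(S)<1/2$ with probability at most $\theta$. Each of these two events is decided by a circuit of size $s+O(1)\le2s$, and (ii) transfers the estimates to $P$. With proofs, the events are that some string gives $V(x)=y$, or gives $U(S)<1/2$. For fixed random bits, nondeterministic circuits decide them. \qed

\subsection{Proof of Theorem~\ref{thm:l2}}\label{app:l2}
We first need to encode a string as a small set of marks that can still be read after many more marks are added. We hash its prefixes, as in the concurrent codes of \citet{baird}. Let $\Gamma$ map nonempty binary strings of length at most $k$ to $[L]=\{1,\dots,L\}$. Write $\Gamma[w]$ for the set of values of $\Gamma$ on the nonempty prefixes of $w$. Thus $|\Gamma[w]|\le k$.

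\begin{lemma}\label{lem:marks}
Let $L$ be a power of two. There is a map $\Gamma$, computed by a circuit of size $\poly(k,L)$, such that for every $F\subseteq[L]$ with $|F|\le L/16$, fewer than $L$ nonempty strings $w$ satisfy $\Gamma[w]\subseteq F$.
\end{lemma}
\begin{proof}
Identify the strings with distinct elements of the field of order $\max\{2^{k+1},L\}$. Evaluate a random polynomial of degree less than $L$ and keep $\log_2L$ bits. This gives a map $\Gamma$ of the required complexity whose values are uniform and $L$-wise independent.

The strings with $\Gamma[w]\subseteq F$ are closed under taking prefixes. If there are at least $L$ of them, then $\Gamma$ maps some prefix-closed set of exactly $L$ nonempty strings into $F$. Such sets correspond to binary trees with $L+1$ nodes, so there are at most $4^L$ of them. There are at most $2^L$ sets $F$. The failure probability is at most $4^L2^L16^{-L}<1$.
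\end{proof}

The next lemma is the main construction. Fix a polynomial-time relation between $k$-bit \emph{instances} $z$ and $k$-bit \emph{witnesses} $w$. Let $\mu$ be a distribution on pairs $(z,w)$ in the relation, with instance marginal $\bar\mu$. Let $\nu$ be a distribution on instances. We call $(\mu,\nu)$ \emph{$(t,\epsilon)$-hard} if every circuit $D$ of size at most $t$ satisfies
\[
\Pr\nolimits_{\nu}[D\text{ accepts}]\le\Pr\nolimits_{\bar\mu}[D\text{ accepts}]+\epsilon.
\]

\begin{lemma}\label{lem:core}
There are absolute constants $c_0,C_0>0$ such that the following holds for $m\ge C_0k^2$. There is a circuit $\Phi:\{0,1\}^m\to\{\pm1\}$ of size $\poly(m)$, independent of $(\mu,\nu)$, and there are distributions $Q,Q'$ on $\{0,1\}^m\times\{\pm1\}$ with uniform labels, such that:
\begin{enumerate}
\item[(a)] With probability at least $1-k\,\nu(z\text{ has a witness})$ over $(x,y)\sim Q$, we have $\Phi(x')=y$ for all $x'$ within Hamming distance $c_0m$ of $x$.
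\item[(b)] The two class-conditional distributions of $Q'$ have a coupling under which the two points always differ in at most $C_0k^2$ coordinates.
\item[(c)] Let $s\ge m$, and let $(\mu,\nu)$ be $(s^{C_0},1/(ks^2))$-hard. Then a circuit of size at most $s^2$ that reads at most $s$ examples accepts under $Q$ with probability at most $1/s$ more than under $Q'$. This also holds with nondeterministic circuits in both hypothesis and conclusion.
\end{enumerate}
Given draws from $\mu$ and $\nu$, a circuit of size $\poly(m)$ samples $Q$.
\end{lemma}
\begin{proof}
We use asymptotically good codes \citep{justesen}. There are an integer $\kappa$ and a constant $\rho>0$ such that, for every $a$, some code $\Enc:\{0,1\}^a\to\{0,1\}^{\kappa a}$ can be encoded, and decoded from up to $\rho a$ errors, in polynomial time. Take $c_0=\rho/(192\kappa)$ and $C_0\ge192\kappa$. Let $L$ be the power of two with $m/(6\kappa k)<L\le m/(3\kappa k)$. Then
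\begin{equation}\label{eq:L}
k\le L/32,\qquad c_0m\le\rho kL/32 .
\end{equation}
Take $\Gamma$ from Lemma~\ref{lem:marks}.

\emph{The distributions.} An input has the form
\[
x=\big(\Enc(z_0,z_1,\dots,z_L),\ \Enc(w_1),\dots,\Enc(w_L),\ 0,\dots,0\big).
\]
We call the first block the header and the next $L$ blocks the slots. They occupy $\kappa k(2L+1)\le m$ bits. Under $Q$, choose $y$ uniformly and make the following independent draws.
\begin{itemize}
\item If $y=-1$, draw $z_0\sim\nu$, and draw $(z_i,w_i)\sim\mu$ for all $i\in[L]$.
\item If $y=+1$, draw $(z_0,w_0)\sim\mu$. For $i\in[L]\setminus\Gamma[w_0]$, draw $(z_i,w_i)\sim\mu$. For $i\in\Gamma[w_0]$, draw $z_i\sim\nu$ and set $w_i=0^k$.
\end{itemize}
Define $Q'$ in the same way, with $\bar\mu$ in place of $\nu$. The claim about sampling is immediate.

\emph{The circuit.} The circuit $\Phi$ decodes the header and the slots. It forms the set $F$ of indices $i\in[L]$ for which slot $i$ does not decode to a witness of $z_i$. It lists the nonempty strings $w$ with $\Gamma[w]\subseteq F$ by extending prefixes one bit at a time. If it finds $L$ of them, it stops and outputs $-1$. Otherwise it outputs $+1$ exactly when some listed string of length $k$ is a witness of $z_0$. The search evaluates $\Gamma$ at most $2L$ times, so $\Phi$ has size $\poly(m)$.

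\emph{Proof of (a).} An example involves at most $k$ draws from $\nu$. Suppose that none of them has a witness, and change at most $c_0m$ bits of $x$. By \eqref{eq:L}, the header is decoded correctly, and at most $L/32$ slots are decoded incorrectly.

If $y=-1$, then $z_0$ has no witness, so $\Phi$ outputs $-1$. If $y=+1$, then the instances $z_i$ with $i\in\Gamma[w_0]$ have no witness. Hence $\Gamma[w_0]\subseteq F$, whatever the slots contain. Every other element of $F$ is an incorrectly decoded slot, so $|F|\le k+L/32\le L/16$. By Lemma~\ref{lem:marks}, the search runs to completion. It lists $w_0$, and $\Phi$ outputs $+1$.

\emph{Proof of (b).} Draw $(z_i,w_i)\sim\mu$ independently for $i=0,\dots,L$. Let $x_-$ encode $z_0,\dots,z_L$ and $w_1,\dots,w_L$. Obtain $x_+$ from $x_-$ by replacing $w_i$ with $0^k$ for $i\in\Gamma[w_0]$. These points have the two class-conditional laws of $Q'$. They differ in at most $k$ slots, each of $\kappa k$ bits.

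\emph{Proof of (c).} Condition on the labels and on all the pairs drawn from $\mu$ in the definition above. These have the same law under $Q$ and $Q'$. At most $sk$ instances remain. They are i.i.d.\ from $\nu$ under $Q$, and i.i.d.\ from $\bar\mu$ under $Q'$. Switch them from $\nu$ to $\bar\mu$ one at a time. When all the other instances are fixed, acceptance is a function of the switched instance. It is computed by encoding one header and running the given circuit, which takes size $s^2+\poly(m)\le s^{C_0}$ if $C_0$ is large enough. Each switch therefore lowers the acceptance probability by at most $1/(ks^2)$. We never negate the output, so the argument also applies to nondeterministic circuits.
\end{proof}

Worst-case hardness gives a hard pair by the minimax argument of \citet{lipton}.

\begin{lemma}\label{lem:minimax}
There is an absolute constant $C_1$ with the following property. Take satisfiability as the relation, and let $t\ge k$ and $0<\epsilon\le1$. If $\sH(k)>C_1kt/\epsilon^2$, there is a $(t,\epsilon)$-hard pair in which $\nu$ is supported on instances without witnesses. The same holds for $\sH_{\rm nd}$ and nondeterministic circuits.
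\end{lemma}
\begin{proof}
The hypothesis implies that instances of both kinds exist. Consider the following finite zero-sum game. The minimizer picks an instance $z$ without a witness and an instance $z'$ with one. The maximizer picks a circuit $D$ of size at most $t$ and receives $D(z)-D(z')$. If the value is at most $\epsilon$, take the two marginals of an optimal strategy of the minimizer, and attach a witness to each $z'$.

Otherwise, some random circuit has an acceptance probability $\alpha(\cdot)$ with $\alpha(z)>\alpha(z')+\epsilon$ for all such $z,z'$. Draw $N=\lceil2(k+2)/\epsilon^2\rceil$ copies. By Hoeffding's inequality and a union bound over the $2^k$ inputs, for some outcome the fraction of accepting copies is within $\epsilon/2$ of $\alpha$ everywhere. Testing whether enough copies accept then recognizes exactly the instances without witnesses, in size $O(Nt)$. This contradicts the hypothesis. The test is monotone, so it also combines nondeterministic circuits, each with its own guess.
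\end{proof}

Taking $t=s^{C_0}$ and $\epsilon=1/(ks^2)$, we obtain an absolute constant $C_2$ such that
\begin{equation}\label{eq:hard}
s\ge m\ \text{ and }\ s^{C_2}\le\sH(k)\quad\Longrightarrow\quad
\text{some such pair satisfies the hypothesis of Lemma~\ref{lem:core}(c).}
\end{equation}
The same holds for $\sH_{\rm nd}$ and nondeterministic circuits.

A network is continuous, so it cannot round its input exactly. We handle this by voting over several roundings.

\begin{lemma}\label{lem:relu}
Let $\Psi$ be a $\pm1$-valued circuit of size $t$ on the integer points of $[-N,N]^d$, where $N$ is an integer. There is a network $f$ of size $\poly(t,d,N)$ with the following property. If $u\in[-N,N]^d$, and $\Psi(u')=y$ for all integer points $u'$ with $|u'-u|_\infty\le2/3$, then $f(u)=y$.
\end{lemma}
\begin{proof}
Let $J=2d+1$ and $\alpha_j=1/3+(j-1)/(3J)$. For $j\in[J]$ and integers $-N\le a<N$, put
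\[
\psi_{j,a}(v)=\min\{1,\max\{0,3J(v-a-\alpha_j)\}\}.
\]
This is a difference of two ReLUs. Call $j$ \emph{clean} if no coordinate of $u$ has its fractional part in $(\alpha_j,\alpha_{j+1})$. These intervals are disjoint, so at least $d+1$ indices are clean. For a clean $j$, all the values $\psi_{j,a}(u_i)$ are bits. They encode in unary the integer $u_i'=-N+\sum_a\psi_{j,a}(u_i)$, and $|u'_i-u_i|\le2/3$.

For each $j$, feed these values to a circuit that converts unary to binary and applies $\Psi$. Implement its gates by $\neg v=1-v$ and $v\wedge v'=\max\{0,v+v'-1\}$. These maps preserve $[0,1]$ and are exact on bits. After rescaling, we get outputs $o_j\in[-1,1]$ with $o_j=y$ for every clean $j$. Thus $y\sum_jo_j\ge(d+1)-d=1$. Let $f$ be $\sum_jo_j$ clipped to $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
Take $C$ large. Apply Lemma~\ref{lem:core} with $m=d$ and the pair from \eqref{eq:hard}, and set $P=Q$, $P'=Q'$. Extend $\Phi$ to integer points by clipping each coordinate to $\{0,1\}$. Let $f$ be the network of Lemma~\ref{lem:relu} for this circuit, with $N=d$.

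Let $c=\min\{1,\sqrt{c_0}\}/3$ and $|\delta|\le c\sqrt d$. At most $c_0d$ coordinates have $|\delta_i|\ge1/3$. An integer point within $\ell_\infty$-distance $2/3$ of $x+\delta$ agrees with $x$ in all the other coordinates. Lemma~\ref{lem:core}(a), which here holds with probability one, gives $f(x+\delta)=y$.

The coupled points of Lemma~\ref{lem:core}(b) are at distance at most $\sqrt{C_0}\,k\le Ck$. So no classifier is $Ck$-robust at both $(x_+,+1)$ and $(x_-,-1)$, which gives property (i) of a twin. A circuit of size $2s\le s^2$ reads at most $s$ examples, so Lemma~\ref{lem:core}(c) gives property (ii). The nondeterministic case is identical.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lip}}
For (a), output the sign of $f'(x)$ if $|f'(x)|>Ck$, and $\bot$ otherwise. This is a polynomial-size $(Ck,0)$-certifier, so Proposition~\ref{pro:twin} applies. For (b), let $D$ run the attack on $(x,y)$ to get $\delta$, and accept if $f(x+\delta)=y$. It always accepts under $P$. Hence it accepts with probability at least $1-1/s$ under $P'$. The claim about the OOD risk follows from \eqref{eq:sandwich}. \qed

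\subsection{Proof of Theorem~\ref{thm:norm}}\label{app:norm}
We use two published results.
\begin{itemize}
\item \emph{Pisier's $K$-convexity bound} \citep[Chapter~2]{pisier}. Let $Y$ be a normed space of dimension $d\ge2$, and let $G:\bbR^d\to Y$ be measurable with $\|G\|_Y\le1$ almost everywhere. Then $\mE\|\sum_ig_iG_i\|_Y=O(\log d)$, where $G_i=\mE[g_iG(g)]$.
\item \emph{Restricted invertibility}, due to Bourgain and Tzafriri, in the form of \citet{ss}. If $\sum_{i=1}^Nv_iv_i^\top$ is the identity of a $j$-dimensional Euclidean space, there is a set $I$ of $\lfloor j/4\rfloor$ indices such that $|\sum_{i\in I}t_iv_i|^2\ge j|t|^2/(4N)$ for all $t\in\bbR^I$.
\end{itemize}
The first step below is the optimality condition for the position studied by \citet{gmr}, which we rederive. \citet{naor} uses related tools to study random partitions of normed spaces.

\begin{lemma}\label{lem:geometry}
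For all large $d$ and every norm on $\bbR^d$, there are an integer $m\in[d^{1/3},d]$ and an injective matrix $A\in\bbR^{d\times m}$, whose columns have norm $1$, such that
\[
\omega(\sigma):=\max\{\langle\sigma,t\rangle:\|At\|\le1\}
\qquad\text{satisfies}\qquad
\mE\,\omega(\sigma)\le\bar\omega:=\frac{C_3\,m\log^3d}{\Lambda}.
\]
Here $\sigma$ is uniform on $\{\pm1\}^m$ and $C_3$ is an absolute constant.
\end{lemma}
\begin{proof}
The statement is invariant under linear changes of coordinates, so assume that $T=I$ attains \eqref{eq:lambda}. Then $|v|\le\|v\|$ for all $v$. The compact set $\mathcal K=\{u:|u|=\|u\|=1\}$ is nonempty, since otherwise $T$ could be scaled down. Write $\ell=\log d$.

\emph{Step 1: optimality.} Let $G$ be the gradient of the norm. It exists almost everywhere and satisfies $\|G\|_*=1$. Put $\Sigma=\mE[G(g)g^\top]$. This matrix is symmetric, because it is the Hessian at $0$ of $v\mapsto\mE\|v+g\|$. For a symmetric matrix $S$ and $\tau\downarrow0$,
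\begin{align*}
\mE\|(I+\tau S)g\|&=\Lambda+\tau\,\tr(S\Sigma)+o(\tau),\\
\max_{\|v\|\le1}|(I+\tau S)^{-1}v|&=1-\tau\min_{u\in\mathcal K}\langle u,Su\rangle+o(\tau).
\end{align*}
The first line follows from dominated convergence. The second follows from compactness, since $\mathcal K$ is the set of maximizers at $\tau=0$. Rescaling $I+\tau S$ to be feasible in \eqref{eq:lambda} shows that the product of the two left-hand sides is at least $\Lambda$. Hence $\tr(S\Sigma)\ge\Lambda\min_{u\in\mathcal K}\langle u,Su\rangle$ for every symmetric $S$. By the separation theorem,
\begin{equation}\label{eq:contact}
\Sigma=\Lambda\,\mE[uu^\top]
\end{equation}
for a finitely supported random vector $u\in\mathcal K$. In particular, $\Sigma\succeq0$ and $\tr\,\Sigma=\Lambda$. Pisier's bound in the dual space gives
\begin{equation}\label{eq:pisier}
\mE\|\Sigma g\|_*=O(\ell).
\end{equation}

\emph{Step 2: a large eigenspace.} Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. Since $\sum_{i\le d}1/i\le2\ell$, some index $j$ satisfies
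\begin{equation}\label{eq:j}
j\lambda_j\ge\Lambda/(2\ell).
\end{equation}
For $u\in\mathcal K$, \eqref{eq:pisier} gives $\sqrt{2/\pi}\,|\Sigma u|=\mE_g|\langle\Sigma g,u\rangle|=O(\ell)$. By \eqref{eq:contact},
\[
j\lambda_j^3\le\tr\,\Sigma^3=\Lambda\,\mE|\Sigma u|^2=O(\Lambda\ell^2).
\]
Dividing by \eqref{eq:j} gives $\lambda_j=O(\ell^{3/2})$, and so $j=\Omega(\Lambda/\ell^{5/2})$. Since $\Lambda\ge\sqrt d/2$, the integer $m=\lfloor j/4\rfloor$ is at least $\max\{j/8,d^{1/3}\}$ for large $d$. Let $\Pi$ be the orthogonal projection onto the span $E$ of the top $j$ eigenvectors.

\emph{Step 3: the edges of the cube.} Approximating the weights in \eqref{eq:contact} by rationals gives $u_1,\dots,u_N\in\mathcal K$, with repetitions, such that $\sum_iu_iu_i^\top\succeq N\Sigma/(2\Lambda)$. On $E$, the operator $W=\sum_i\Pi u_i(\Pi u_i)^\top$ is therefore at least $N\lambda_j/(2\Lambda)$ times the identity. Apply restricted invertibility to $v_i=W^{-1/2}\Pi u_i$, and let the $m$ selected vectors $u_i$ be the columns of $A$. By \eqref{eq:j},
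\[
|\Pi At|^2\ge\frac{N\lambda_j}{2\Lambda}\cdot\frac j{4N}|t|^2\ge\frac{|t|^2}{16\ell}.
\]
Let $B$ be the pseudoinverse of $\Pi A$. Then $B=B\Pi$, $BA=I$, and
\begin{equation}\label{eq:cov}
B^\top B\preceq16\ell\,\Pi\preceq16\ell\,\lambda_j^{-2}\Sigma^2.
\end{equation}

\emph{Step 4: the width.} Since $\langle\sigma,t\rangle=\langle B^\top\sigma,At\rangle$, we have $\omega(\sigma)\le\|B^\top\sigma\|_*$. Let $g'$ be a standard Gaussian vector in $\bbR^m$. Jensen's inequality, conditionally on the signs of $g'$, gives $\mE\|B^\top\sigma\|_*\le\sqrt{\pi/2}\,\mE\|B^\top g'\|_*$. The expected norm of a centered Gaussian vector is monotone in its covariance, again by Jensen's inequality. So \eqref{eq:cov}, \eqref{eq:pisier} and \eqref{eq:j} give
\[
\mE\,\omega(\sigma)=O(\ell^{3/2}/\lambda_j)=O(j\ell^{5/2}/\Lambda)=O(m\ell^3/\Lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
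Fix an integer $\beta\ge4/\eta$, so that $\beta>8$. If $\NP\not\subseteq\Ppoly$, then $\log\sH(k)/\log k\to\infty$ along some sequence of $k$. Along it, put $d=k^\beta$ and $s=\lfloor\sH(k)^{1/C_2}\rfloor=d^{\omega(1)}$. All estimates below are for large $d$. Take $m,A,\omega,\bar\omega$ from Lemma~\ref{lem:geometry}. Then $m\ge k^{8/3}\ge C_0k^2$, so Lemma~\ref{lem:core} and \eqref{eq:hard} provide $\Phi,Q,Q'$.

\emph{An integer embedding.} Put $M=d^{b+3}$, and round the entries of $MA$ to get an integer matrix $\tilde A$. For every $t$,
\[
|t|_\infty\le\mE|\langle\sigma,t\rangle|\le\bar\omega\|At\|\le d\|At\|.
\]
Hence $\|(\tilde A-MA)t\|\le\frac12d^{b+3/2}|t|_\infty\le\frac M2\|At\|$, and so
\begin{equation}\label{eq:round}
\tfrac M2\|At\|\le\|\tilde At\|\le2M\|At\|.
\end{equation}
For a mask $a\in\{0,1\}^m$, write $\tilde x=x\oplus a$ and $\sigma_x=\mathbf 1-2\tilde x$. Call $x$ \emph{good} if $\omega(\sigma_x)\le k\bar\omega$. For a uniform mask, $\sigma_x$ is uniform for each fixed $x$. By Markov's inequality and averaging, we can fix a mask for which $x$ is good with $Q$-probability at least $1-1/k$. Let $P$ and $P'$ be the images of $Q$ and $Q'$ under $(x,y)\mapsto(\tilde A\tilde x,y)$. The new inputs are integer vectors with entries of size $\poly(d)$, so they lie in $\Omega_d$.

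\emph{The robust network.} Set
\[
R=\Big\lfloor\frac{c_0Mm}{12k\bar\omega}\Big\rfloor=\Big\lfloor\frac{c_0M\Lambda}{12C_3k\log^3d}\Big\rfloor .
\]
Since $k\le d^{1/8}$ and $\sqrt d/2\le\Lambda\le d$, we have $M\le R\le\poly(d)$. Define a circuit $\Psi$ as follows. On an integer input $u'$, it finds a rational $t\in[0,1]^m$ that minimizes $\|u'-\tilde At\|$ up to an additive error $1$. This takes polynomial time by the ellipsoid method \citep[Section~4.3]{gls}, because the objective is convex and can be evaluated to any accuracy. The circuit rounds $t$ to a nearest vertex of the cube, removes the mask, and applies $\Phi$. Let $f$ be the network of Lemma~\ref{lem:relu} for $\Psi$, with $N=\poly(d)$ so large that $[-N,N]^d$ contains the $R$-ball around every point $\tilde A\tilde x$.

Let $(x,y)$ be in the support of $Q$ with $x$ good, and let $\|\delta\|\le R$. Let $u'$ be an integer point within $\ell_\infty$-distance $2/3$ of $\tilde A\tilde x+\delta$. Then $\|u'-\tilde A\tilde x\|\le R+d^{b+1}$. As $\tilde x$ is feasible for the convex program,
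\[
\|\tilde A(t-\tilde x)\|\le2(R+d^{b+1})+1\le3R.
\]
Because $t$ lies in the cube and $\tilde x$ is a vertex, the signs of $t-\tilde x$ are given by $\sigma_x$. With \eqref{eq:round}, this yields
\[
|t-\tilde x|_1=\langle\sigma_x,t-\tilde x\rangle\le\omega(\sigma_x)\,\|A(t-\tilde x)\|\le k\bar\omega\cdot\frac{6R}M\le\frac{c_0m}2.
\]
Rounding $t$ therefore makes at most $c_0m$ errors, and Lemma~\ref{lem:core}(a) gives $\Psi(u')=y$. By Lemma~\ref{lem:relu}, $f(\tilde A\tilde x+\delta)=y$. Thus $\acc_P(f,R)\ge1-1/k$.

\emph{The twin.} By Lemma~\ref{lem:core}(b) and \eqref{eq:round}, the two classes of $P'$ are coupled at distance at most $2MC_0k^2$. On the other hand,
\[
r:=\frac{d^\eta R}\Lambda=\Omega\Big(\frac{Md^\eta}{k\log^3d}\Big).
\]
This exceeds $2MC_0k^2$, because $k^3\le d^{3\eta/4}$. Property (i) of a twin follows. A circuit of size $2s$ reads at most $s$ examples. Composed with the embedding of each example, it has size $2s+s\cdot\poly(d)\le s^2$. So Lemma~\ref{lem:core}(c) gives property (ii). If $\coNP\not\subseteq\NPpoly$, the same proof with $\sH_{\rm nd}$ gives a strong twin.

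\emph{Efficient sampling.} Suppose that one-way functions secure against polynomial-size circuits exist. By \citet{hill}, for even $k$ there is a polynomial-time map $\mathrm{Gen}:\{0,1\}^{k/2}\to\{0,1\}^k$ whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits, up to advantage $k^{-\omega(1)}$. Given $d$, let $k$ be the largest even integer not exceeding $d^{1/\beta}$. Let a witness of $z$ be a preimage under $\mathrm{Gen}$, padded with zeros. Let $\mu$ be induced by a uniform seed, and let $\nu$ be uniform. For each fixed $a$, the hypothesis of Lemma~\ref{lem:core}(c) holds with $s=d^a$ for all large $d$. Hence it holds for some $s=d^{\omega(1)}$. A draw from $\nu$ has a witness with probability at most $2^{-k/2}$. The argument above now gives $\acc_P(f,R)\ge1-1/k-k2^{-k/2}$ and the required twin, and a polynomial-size circuit samples $P$.
\end{proof}

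\subsection{Proof of Corollary~\ref{cor:dichotomy}}
The loss $40\Lambda$ is attainable by Theorem~\ref{thm:upper}. Statement (b) implies (a), because $\Lambda d^{-\eta}\ge2$ for large $d$. Suppose that (c) fails. By Theorem~\ref{thm:norm} and Proposition~\ref{pro:twin}, for infinitely many $d$ some polynomial-size network has robust accuracy $1-o(1)$ at radius $R$, while polynomial-size $(d^\eta R/\Lambda,0.001)$-certifiers have certified accuracy at most $0.501+o(1)$. So (a) implies (c).

Finally, assume (c), and let $f$ and $R$ be given. By admissibility, some polynomial-size circuit $K$ accepts each difference $v$ of points of $\Omega_d$ with $\|v\|\le R$, and rejects each one with $\|v\|>2R$. Call $(x,y)$ \emph{safe} if
\[
yf\big((x+x')/2\big)>0\quad\text{for all }x'\in\Omega_d\text{ such that }K\text{ accepts }x'-x.
\]
If $f$ is $R$-robust at $(x,y)$, then $(x,y)$ is safe. If $(x,+1)$ and $(x',-1)$ are both safe, then $\|x-x'\|>R$, since otherwise $f$ would take both signs at their midpoint. As in the proof of Theorem~\ref{thm:upper}, outputting the safe label, when there is one, therefore defines an $(R/2,0)$-certifier. Its certified accuracy is at least $\acc_P(f,R)$.

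Safety is the unsatisfiability of a polynomial-size circuit in the variable $x'$. Under (c), a polynomial-size circuit decides it, which proves (b). If $\coNP\subseteq\NPpoly$, safety has polynomial-size nondeterministic circuits, and we get a certifier with proofs. The converse for certifiers with proofs uses the strong twin of Theorem~\ref{thm:norm}. \qed

\end{document}
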